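# Sharp Oracle Bounds for Minmax Problems with Unknown Arcs of Bounded Bend, and an Exponential Barrier for Generalized Arcwise Connected Functions

Claude

*Autonomous unpublished manuscript*

We determine the number of oracle calls needed to solve

$$\min_{x\in X}\ \max_{y\in Y}\ \phi(x,y)$$

to accuracy $\varepsilon$ when $X\subseteq\mathbb R^n$ is convex and the functions $\phi(\cdot,y)$ are arcwise connected with respect to the same unknown arcs. The arcs leading to a solution have speed at most $R$. Short arcs have bend at most $\kappa$, measured with a Hölder exponent greater than $1/2$. For small $\varepsilon$ and large $n$, the number of calls is, up to constant factors, $(1+\kappa R)G^2R^2/\varepsilon^2$ for $G$-Lipschitz functions and $\sqrt{(1+\kappa R)LR^2/\varepsilon}$ for functions on $\mathbb R^n$ with $L$-Lipschitz gradients. For Lipschitz functions that are only $P$-connected and $Q$-connected, any positive bend makes the number exponential in $n$ once $\varepsilon$ is small. Under a Slater condition, the method also treats constraints and returns nearly optimal Lagrange multipliers.

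## 1. INTRODUCTION

Schmitendorf [16] obtained a multiplier rule for the static minmax problem

$$\text{(P)}\qquad \text{Minimize } f(x)=\max_{y\in Y}\phi(x,y)\quad\text{subject to } g_j(x)\le 0,\ 1\le j\le m,\quad x\in X,$$

in which $Y$ is compact and each $\phi(x,\cdot)$ is continuous. Avriel and Zang [1] generalized convexity by replacing segments with arcs. Mehra and Bhatia [12] brought the two theories together. They proved sufficiency and duality for (P), without differentiability, under two kinds of hypotheses: arcwise connectedness with respect to the same arc, and its generalizations, $P$- and $Q$-connectedness.

Convexity gives more than sufficiency and duality. It lets one find an approximate solution with a number of evaluations independent of the dimension [13, 15], and so does quasiconvexity [14]. It is natural to ask whether the hypotheses of [12] keep this property. They assert only that arcs exist, so a method must work without knowing them.

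The closest results concern hidden convexity, where the arcs are the images of segments under one unknown change of variables. For weakly convex problems of this kind, Fatkhullin, He and Hu [6] and Fatkhullin, He, Lan and Wolf [7] obtain bounds of order $\varepsilon^{-3}$ in the nondifferentiable case and $\varepsilon^{-1}$ in the smooth case, up to logarithms. The convex orders are $\varepsilon^{-2}$ and $\varepsilon^{-1/2}$. Tyurin et al. [17] report a nearly convex rate for smooth stochastic problems when the change of variables is nearly affine.

In this paper we assume bounds on the speed $R$ and the bend $\kappa$ of each arc, the latter with a Hölder exponent $\nu>1/2$. The arcs need not depend continuously on their endpoints. No convexifying change of variables need exist, and the functions need not be weakly convex. Since [6, 7] impose no bound on the bend, neither class contains the other. With $K=1+\kappa R$, the results for $m=0$ are as follows.

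| Functions | Number of calls | Range of the lower bound |
|---|---|---|
| Arcwise connected, $G$-Lipschitz | $\Theta(KG^2R^2/\varepsilon^2)$ | $K\le cG^2R^2/\varepsilon^2$, $n$ large |
| Arcwise connected, $L$-Lipschitz gradients on $\mathbb R^n$, initial gap at most $LR^2$ | $\Theta(\sqrt{KLR^2/\varepsilon})$ in the stated range | $K^3\le cLR^2/\varepsilon$, $n$ large |
| $P$- and $Q$-connected, $G=2$, $R=9$ | at least $\frac18(\kappa/(288\varepsilon))^{(n-1)/2}$ | $288\varepsilon\le\kappa\le1$, $n\ge2$ |

Thus the two kinds of hypotheses in [12], which yield the same duality theorem, have very different computational consequences as soon as the arcs bend. We count oracle calls only, and we leave the complexity of the arcwise connected class open for $\nu\le1/2$.

Section 3 proves the lower bounds. The first is built from blocks of the Nemirovski–Yudin function [13], with random rotations as in [3] and smoothing as in [8]. Li and Pan [11] and Kornowski [9] use block constructions for closely related bounds on finding stationary points. The second hides the solution behind a one-dimensional search, an idea of Kornowski and Shamir [10].

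Section 4 gives a method whose momentum averages earlier steps at all dyadic lags. Its basic step is the gradient mapping of [15], and smooth and nonsmooth functions are treated together as in [5]. An alternative between descent and a certificate appears in another form in [2]. Our summation over scales resembles the one in Young integration [18]. Section 5 treats constraints and duality.

## 2. PRELIMINARIES

Throughout, $X\subseteq\mathbb R^n$ is closed and convex, $P_X$ is the projection onto $X$, and $t_+=\max(t,0)$. For each pair $x,z\in X$, an arc $H_{x,z}:[0,1]\to X$ from $x$ to $z$ is fixed.

DEFINITION 2.1 [1]. With respect to these arcs, a function $h:X\to\mathbb R$ is

(a) *arcwise connected* (CN) if $h(H_{x,z}(\theta))\le(1-\theta)h(x)+\theta h(z)$ for all $x,z,\theta$;

(b) *$Q$-connected* (QCN) if $h(H_{x,z}(\theta))\le\max\{h(x),h(z)\}$ for all $x,z,\theta$;

(c) *$P$-connected* (PCN) if, whenever $h(z)<h(x)$, there is $\beta>0$ with $h(H_{x,z}(\theta))\le h(x)-\theta\beta$ for all $\theta$.

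Until Section 5 we take $m=0$. Fix $\nu\in(1/2,1]$, $\kappa\ge0$, $R>0$ and a starting point $x^0\in X$, and put $K=1+\kappa R$. Our assumptions are the following.

**(A-1)** Every $\phi(\cdot,y)$ is CN with respect to the arcs $H_{x,z}$.

**(A-2)** If $\kappa|x-z|\le1$, then $|H_{x,z}(\theta)-(1-\theta)x-\theta z|\le\theta\kappa^\nu|x-z|^{1+\nu}$.

**(A-3)** Some set $Z\subseteq X$ contains a minimizer of $f$, and $|H_{x,z}(\theta)-x|\le R\theta$ whenever $f(x)\le f(x^0)$ and $z\in Z$.

Condition (A-2) with $\nu=1$ implies (A-2) for every smaller $\nu$. A *subgradient* of $h$ at $x$ is a vector $p$ with $h(z)\ge h(x)+\langle p,z-x\rangle-o(|z-x|)$ as $z\to x$ in $X$. We consider two cases.

*Case (a).* Each $\phi(\cdot,y)$ is $G$-Lipschitz on $X$. A call at $x\in X$ returns $f(x)$, a point $y$ with $\phi(x,y)=f(x)$, and a subgradient of $\phi(\cdot,y)$ at $x$ of norm at most $G$.

*Case (b).* Here $X=\mathbb R^n$, and $\nabla_x\phi$ is $L$-Lipschitz in $x$ and continuous in $y$. A call at $x$ returns the functions $\phi(x,\cdot)$ and $\nabla_x\phi(x,\cdot)$.

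A method knows $X$, $x^0$ and the constants, but not the arcs. An *$\varepsilon$-solution* is a point of $X$ at which $f\le\min f+\varepsilon$.

LEMMA 2.1. *Assume (A-2). Let $h$ be CN, let $p\in\mathbb R^n$, and put $F=h-\langle p,\cdot\rangle$. If $\kappa|x-z|\le1$, then*

$$F(H_{x,z}(\theta))\le(1-\theta)F(x)+\theta F(z)+\theta|p|\kappa^\nu|x-z|^{1+\nu}.\tag{2.1}$$

*If, in addition, $p$ is a subgradient of $h$ at $x$, then*

$$h(z)\ge h(x)+\langle p,z-x\rangle-|p|\kappa^\nu|x-z|^{1+\nu}.\tag{2.2}$$

*Proof.* Apply Definition 2.1(a) to $h$ and (A-2) to the linear term. This gives (2.1). For a subgradient, the left side of (2.1) is at least $F(x)-o(\theta)$. Subtract $F(x)$, divide by $\theta$ and let $\theta\to0$. ∎

For $\nu=1$, inequalities of the form (2.2) go back to the theory of $\varphi$-convex functions [4]. The subgradients required in Case (a) exist: pass to the limit in (2.2) along points of differentiability in the relative interior of $X$.

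*Remark 2.1.* Suppose that $\Psi$ maps $X$ onto a bounded convex set, has a $\nu$-Hölder Jacobian and a Lipschitz inverse, and makes every $\phi(\Psi^{-1}(\cdot),y)$ convex. If $f$ attains its minimum, the arcs $\Psi^{-1}((1-\theta)\Psi(x)+\theta\Psi(z))$ satisfy (A-1)–(A-3).

Our class is larger. For $h(a,b)=(|a|-|b|^{1+\nu})_+$ on $[-1,1]^2$, obtain arcs from chords by moving $a$ toward $0$ through the distance $C\theta(1-\theta)|b-b'|^{1+\nu}$, stopping at $0$. The assumptions hold for a suitable $C$. The set of minimizers has both interior points and a cut point, so no homeomorphism makes $h$ convex. For $\nu<1$, the function $h$ is not weakly convex either.

## 3. NECESSARY NUMBER OF ORACLE CALLS

In this section $Y$ is a single point and methods may be randomized. A call may reveal the whole germ of $f$ at the queried point. The output counts as a query.

Let $B$ be a positive multiple of $16$ and $M\ge B$ a multiple of $4$. Given orthonormal vectors $e_{k,i}$, $1\le k\le B$, $1\le i\le M$, define

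$$\xi_{k,i}=\sqrt M\langle e_{k,i},x\rangle,\qquad d_{k,i}=(1-\xi_{k,i})_+,\qquad b_k=\frac1M\sum_i d_{k,i},$$

$$\psi(b)=-80(\tfrac12-b)_+^2,\qquad o_k=\sum_{l<k}(b_l-4)+\sum_{l\ge k}\psi(b_l).$$

We call $d_{k,i}-i/(8M)+o_k$ the *piece* $(k,i)$. Let $F$ be the maximum of the pieces. Put

$$f=\max(F,5-B),\qquad X=\{|x|\le2\sqrt B\},\qquad x^0=0.$$

Then $f(0)\le1$. Also $\min f=5-B$, attained at $M^{-1/2}\sum e_{k,i}$.

LEMMA 3.1. *The function $f$ is $81\sqrt M$-Lipschitz and $f+80|\cdot|^2$ is convex. Moreover, $f$ is CN with respect to arcs in $X$ satisfying*

$$|H_{x,z}(\theta)-(1-\theta)x-\theta z|\le3840\,\theta|x-z|^2.\tag{3.1}$$

*In particular, (A-3) holds with $Z=X$ and $R=O(B)$.*

*Proof.* The $b_l$ are convex, and $\sum_l(b_l(x)-b_l(z))^2\le|x-z|^2$. On $[0,\infty)$ we have $0\le\psi'\le80$, and $\psi(b)+80b^2$ is convex. The first two assertions follow.

Let $x\in X$ with $F(x)>5-B$. We claim that every maximal piece $(k,i)$ has $d_{k,i}\ge1/8$. Otherwise $d_{k,i'}\le1/4$ for all $i'$, so $b_k\le1/4$. If $k<B$, then $o_{k+1}-o_k=b_k-4-\psi(b_k)\ge1$, and the piece $(k+1,1)$ is larger. If $k=B$, then $\sum b_l\le B+\sqrt B|x|\le3B$ gives $F(x)<5-B$. This proves the claim.

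Put

$$\bar d_{k,i}=\min(d_{k,i},1),\qquad \bar b_k=\frac1M\sum_i\bar d_{k,i},\qquad \omega_k=\Big(2-\sum_{l<k}\bar b_l\Big)_+.$$

Then $\sum\omega_k\bar b_k\le6$. Let $Q=\{M^{-1/2}\sum t_{k,i}e_{k,i}:0\le t_{k,i}\le1\}$, and consider the Lipschitz vector field

$$W(x)=M^{-1/2}\sum_{k,i}\omega_k\bar d_{k,i}e_{k,i}+\frac4B(P_Qx-x).$$

On $X$ we have $|W|\le\sqrt{12}+8/\sqrt B\le6$. On the boundary of $X$,

$$\langle W(x),x\rangle\le6+\tfrac4B(2B-4B)<0.$$

Hence the flow $\Phi_\tau$ of $W$ preserves $X$ for $\tau\ge0$.

Along the flow, $\dot d_{k,i}\le-\omega_k\bar d_{k,i}$. So the piece $(k,i)$ has derivative at most

$$-\omega_k\bar d_{k,i}-\sum_{l<k}\omega_l\bar b_l.$$

Suppose the piece is maximal and $F>5-B$. If $\sum_{l<k}\bar b_l\le1$, then $\omega_k\ge1$ and the derivative is at most $-1/8$. Otherwise, the indices $l<k$ with $\omega_l\ge1$ already contribute at most $-1$. Consequently

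$$f(\Phi_\tau x)\le\max\{f(x)-\tau/8,\ 5-B\}.$$

Define $H_{x,z}(\theta)=\Phi_\tau((1-\theta)x+\theta z)$ with $\tau=640\,\theta(1-\theta)|x-z|^2$. The flow removes the convexity defect, which is at most $80\,\theta(1-\theta)|x-z|^2$. Thus $f$ is CN, and (3.1) follows from $|W|\le6$. ∎

Order the pairs $(k,i)$ lexicographically, and let $\pi(1)<\pi(2)<\cdots$ list those with $i\le M/4$. Call $x$ *$t$-blind* if $|\xi_{k,i}(x)|\le1/(20M)$ for all $(k,i)\ge\pi(t)$.

LEMMA 3.2. *Let $t\le BM/32$. On the $t$-blind points, $f\ge\min f+B/4$, and $f$ agrees with an $81\sqrt M$-Lipschitz function $f^{(t)}$ that depends only on the vectors $e_{k,i}$ with $(k,i)\le\pi(t)$.*

*Proof.* Write $\pi(t)=(k,i)$. At a $t$-blind point, $b_l>1/2$ for all $l\ge k$, so the corresponding terms $\psi(b_l)$ vanish.

A piece $(k,i')$ with $i'>i$ is smaller than the piece $(k,i)$, because $2/(20M)<1/(8M)$. A piece in a later block is at most $o_k+b_k-2$, while the mean of the pieces in block $k$ is at least $o_k+b_k-1/8$. Deleting all these terms and pieces defines $f^{(t)}$.

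Finally, $k\le B/8$, so $f\ge o_k\ge-4(k-1)\ge\min f+B/4$. ∎

THEOREM 3.1. *There is an absolute constant $c>0$ with the following property. In all sufficiently large dimensions, a method that finds an $\varepsilon$-solution with probability at least $1/2$ for every problem satisfying (A-1)–(A-3) needs at least*

(a) *$cKG^2R^2/\varepsilon^2$ calls in Case (a), if $K\le cG^2R^2/\varepsilon^2$;*

(b) *$c\sqrt{KLR^2/\varepsilon}$ calls in Case (b), if $K^3\le cLR^2/\varepsilon$.*

*The problems used have $\nu=1$ and $f(x^0)-\min f\le8\varepsilon$.*

*Proof.* Choose the orthonormal system uniformly at random. Simulate the method for $BM/32$ queries, answering the $t$-th query $x_t$ with the germ of $f^{(t)}$.

The point $x_t$ depends only on the method's random choices and on the vectors up to $\pi(t-1)$, none if $t=1$. Given these, each later vector is uniform on the unit sphere of a subspace of dimension at least $n-BM$. By Chebyshev's inequality and a union bound, for large $n$ we have, with probability at least $3/4$,

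$$|\xi_{k,i}(x_t)|\le1/(40M)\quad\text{for all $t$ and all }(k,i)\ge\pi(t).\tag{3.2}$$

On this event, Lemma 3.2 shows that the simulated and true runs coincide, and that every query has gap at least $B/4$.

For Case (b), put $\lambda=1/(13000M^2)$ and replace $f$ by its Moreau envelope

$$f_\lambda(x)=\min_{u\in X}\{f(u)+|x-u|^2/(2\lambda)\},\qquad x\in\mathbb R^n.$$

Since $f+80|\cdot|^2$ is convex and $\lambda\le1/320$, the minimizer $\hat x$ is unique and $2$-Lipschitz in $x$. The gradient $\nabla f_\lambda=(x-\hat x)/\lambda$ is therefore $O(M^2)$-Lipschitz. The function $f_\lambda$ is CN along the arcs

$$H_{\hat x,\hat z}(\theta)+(1-\theta)(x-\hat x)+\theta(z-\hat z),$$

which satisfy (3.1) with four times the constant. If $f_\lambda(x)\le1$, then $|x-\hat x|^2\le2\lambda B\le1$. So (A-3) holds with $R=O(B)$ and $Z$ the set of minimizers.

For any $81\sqrt M$-Lipschitz function, every minimizer in the definition of the envelope lies within $162\lambda\sqrt M\le1/(80M^{3/2})$ of $P_Xx$. Hence the preceding argument applies to $f_\lambda$, with the envelopes of the $f^{(t)}$ as answers and with $P_Xx_t$ in (3.2).

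It remains to rescale. Multiply lengths by $R/(C_1B)$, where $C_1B$ bounds the speed, and multiply values by $8\varepsilon/B$. The speed is then at most $R$, and the gap $B/4$ becomes $2\varepsilon$. The bend, the Lipschitz constant and the smoothness constant become, respectively,

$$O(B/R),\qquad O(\varepsilon\sqrt M/R),\qquad O(\varepsilon BM^2/R^2).$$

If $\kappa R$ exceeds a suitable absolute constant, take $B$ of order $\kappa R$. Take $M$ of order $G^2R^2/\varepsilon^2$ in Case (a), and of order $\sqrt{LR^2/(B\varepsilon)}$ in Case (b). The hypotheses ensure $M\ge B$, and $BM/32$ has the stated order.

If $\kappa R$ is smaller, use the convex function $\max_i(d_{1,i}-i/(8M))$ on the unit ball. Its initial gap is $1$, and its gap at $t$-blind points exceeds $1/2$ for $t\le M/4$. The same argument applies with straight arcs. ∎

For straight arcs, PCN and QCN functions are no harder than convex ones. The germ determines a normal to the sublevel set, and the normalized subgradient method needs $O(G^2R^2/\varepsilon^2)$ calls [14]. The next theorem shows that this fails for every positive bend.

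THEOREM 3.2. *Let $n\ge2$, $0<\kappa\le1$ and $0<\varepsilon\le\kappa/288$. Let $X$ be the product of $[-2,2]$ and the unit ball of $\mathbb R^{n-1}$. For every method making*

$$N\le\frac18\Big(\frac{\kappa}{288\,\varepsilon}\Big)^{(n-1)/2}$$

*queries, there is a $2$-Lipschitz function $f$ for which it finds an $\varepsilon$-solution with probability at most $1/4$. This function is both PCN and QCN with respect to arcs satisfying (A-2) with $\nu=1$ and (A-3) with $R=9$.*

*Proof.* We first construct a random convex function of one variable. Put $D=16N$, $s_k=2^{-k}$, $\delta_k=20^{-k}$ and $a_0=v_0=0$. Using independent fair signs, define

$$a_{k+1}=a_k\pm\delta_k,\qquad v_{k+1}=v_k+2s_k\delta_k,\qquad \beta_k(a)=v_k+s_k|a-a_k|,$$

and let $\beta=\max_{k\le D}\beta_k$. The intervals $I_k=[a_k-5\delta_k,a_k+5\delta_k]$ are nested, and the two possibilities for $I_{k+1}$ are disjoint.

We have $\beta_{k+1}<\beta_k$ outside $I_k$, and $\beta_{k+1}(a_D)>\beta_k(a_D)$ for $k<D$. Hence $\beta$ is determined outside $I_k$ by $a_0,\dots,a_k$, and its minimum is $\beta(a_D)=v_D$. With $\eta=s_D\delta_D$, we also have $\beta>v_D+5\eta$ outside $I_D$.

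Let $\rho=\sqrt{32\varepsilon/\kappa}$. By a volume comparison, the unit ball of $\mathbb R^{n-1}$ contains a $3\rho$-separated set of at least $(3\rho)^{-(n-1)}\ge8N$ points. Choose $b^*$ uniformly from this set, independently of the signs. Put $x^*=(a_D,b^*)$ and

$$\chi(b)=8\varepsilon\,(1-|b-b^*|^2/\rho^2)_+^2.$$

Then $\chi$ is $1$-Lipschitz and $\chi-\kappa|\cdot|^2$ is concave.

Let $S_\tau a$ be the point obtained by moving $a$ toward $a_D$ through the distance $\tau$, stopping at $a_D$. For $x=(a,b)$ define

$$w(x)=\max\{\beta(S_{\chi(b)}a),\ v_D+\eta|x-x^*|\}.$$

Join $x=(a,b)$ to $z=(a',b')$ by

$$H_{x,z}(\theta)=\big(S_\tau((1-\theta)a+\theta a'),\ (1-\theta)b+\theta b'\big),\qquad\tau=\kappa\theta(1-\theta)|b-b'|^2.$$

These arcs have the required bend and speed.

The function $\beta(S_\tau a)=\min_{|u-a|\le\tau}\beta(u)$ is convex in $(a,\tau)$ and nonincreasing in $\tau$, and $S_\tau S_{\tau'}=S_{\tau+\tau'}$. Together with the concavity of $\chi-\kappa|\cdot|^2$, this shows that the first term of $w$ is CN. The second term is convex and is not increased by $S_\tau$. Hence $w$ is CN.

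Now set

$$f=\min\{w,\ v_D+(w-v_D)/\eta-2\varepsilon(1-\eta)\}.$$

This is an increasing function of $w$ with slope at least $1$, so $f$ is QCN and PCN. Where $|x-x^*|\ge2\varepsilon$ we have $f=w$. Where $|x-x^*|\le2\varepsilon$ we have $\chi\ge2\varepsilon$, so $f=\min f+|x-x^*|$. Thus $f$ is $2$-Lipschitz, and every $\varepsilon$-solution has $|b-b^*|\le\varepsilon<\rho$. Moreover,

$$f(a,b)=\beta(a)\quad\text{if }a\notin I_D\text{ and }|b-b^*|>\rho.\tag{3.3}$$

Run the method on the function $(a,b)\mapsto\beta(a)$. Its queries are independent of $b^*$, so the probability that one has $|b-b^*|\le\rho$ is at most $1/8$.

To answer a query, reveal signs until $a\notin I_k$ or $k=D$. Given the past, more than $i$ new signs are needed with probability at most $2^{-i}$. So the expected total number revealed is at most $2N$. A query in $I_D$ reveals all $D=16N$ signs, which has probability at most $1/8$.

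With probability at least $3/4$, therefore, (3.3) shows that this run is also the run on $f$, and it contains no $\varepsilon$-solution. Averaging over the signs and $b^*$ gives the required function. ∎

## 4. SUFFICIENT NUMBER OF ORACLE CALLS

Assume (A-1) and (A-2). From now on, $C$ denotes constants depending only on $\nu$.

A *mixture* is a finite convex combination $h=\sum\lambda_i\phi(\cdot,y^i)$. It satisfies $h\le f$, and it is CN because the arcs are common. This is the source of the gain below: when (2.1) is applied to a sum, the error involves the norm of the sum of the slopes, which can be much smaller than the sum of their norms.

Put $\Gamma=G$ in Case (a) and $\Gamma=0$ in Case (b).

LEMMA 4.1. *Let $q\in\mathbb R^n$ and $\eta>0$, with $\eta\le1/(2L)$ in Case (b). One call produces a point $x\in X$ and a mixture $h$ such that, with $p=(q-x)/\eta$,*

$$h(z)\ge f(x)+\langle p,z-x\rangle-\tfrac\eta4|p|^2-2\eta\Gamma^2-(|p|+\Gamma)\kappa^\nu|z-q|^{1+\nu}\tag{4.1}$$

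*for all $z\in X$ with $\kappa|z-q|\le1$.*

*Proof.* In Case (a), call the oracle at $\bar q=P_Xq$, obtaining $y$ and a subgradient $v$. Put $h=\phi(\cdot,y)$ and $x=P_X(q-\eta v)$. Then $|x-\bar q|\le\eta G$, so

$$h(\bar q)+\langle v,x-\bar q\rangle\ge f(x)-2\eta G^2.$$

The projection inequalities give $\langle v,z-x\rangle\ge\langle p,z-x\rangle$ and $|z-\bar q|\le|z-q|$. Now apply (2.2) at $\bar q$.

In Case (b), let $x$ minimize $\mathcal L(u)+|u-q|^2/(2\eta)$, where

$$\mathcal L(u)=\max_y\,[\phi(q,y)+\langle\nabla_x\phi(q,y),u-q\rangle].$$

Then $p\in\partial\mathcal L(x)$ is a finite convex combination of active gradients. The corresponding mixture satisfies $\nabla h(q)=p$ and

$$h(q)+\langle p,x-q\rangle=\mathcal L(x)\ge f(x)-\tfrac L2\eta^2|p|^2.$$

Apply (2.2) at $q$. ∎

We now define a *run* from $x_0\in X$ with parameters $\eta,\Delta>0$ and $T=2^J$. Put

$$\gamma=\tfrac14(\nu-\tfrac12),\qquad \ell_j=2^j/T,\qquad a_j=2^{-j-1}\ell_j^{\gamma}\quad(1\le j\le J),\qquad a_0=1-\sum_{j\ge1}a_j\ge\tfrac12.$$

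Let $x_t=x_0$ for $t\le0$, and write $u_t=x_t-x_{t-1}$. For $t=1,\dots,T$, apply Lemma 4.1 at

$$q_t=x_{t-1}+\sum_{j=0}^Ja_j\,u_{t-2^j}\tag{4.2}$$

to obtain $x_t,h_t,p_t$, and evaluate $f(x_t)$. The run *succeeds*, and stops, if $f(x_t)\le f(x_0)-\Delta$.

The *radius* of the run is $\Lambda=T\sqrt{\eta\Delta}$. We require

$$\kappa\Lambda\le1/400,\qquad T\eta\Gamma^2\le\Delta,\qquad\text{and, in Case (b), }\ \eta\le1/(2L).\tag{4.3}$$

The next three lemmas concern a run that does not succeed. Rescaling lengths and values, we assume in them that $\eta=\Delta=1$. Then

$$\kappa T\le\tfrac1{400},\qquad T\Gamma^2\le1,\qquad f(x_t)>f(x_0)-1,\qquad p_t=\sum_ja_j(u_{t-2^j}-u_t).$$

Define $\sigma(k)=\sum_{t\le T}|u_t-u_{t-k}|^2$.

LEMMA 4.2. *We have $|u_t|\le3$ for all $t$, and $\sum_t|p_t|^2\le32$. Moreover, $\sigma(k)\le CT\ell_j^{1-\gamma}$ for $0\le k\le2^j\le T$.*

*Proof.* Put $D_t=\sum_ja_j|u_t-u_{t-2^j}|^2$. Then $|p_t|^2\le D_t$ and

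$$\langle p_t,u_t\rangle=-\tfrac12D_t-\tfrac12\sum_ja_j(|u_t|^2-|u_{t-2^j}|^2).\tag{4.4}$$

Suppose that $|u_t|\le3$ for all $t<s$. For $t\le s$ we then have $|q_t-x_{t-1}|\le3$. Also $\kappa^\nu3^{1+\nu}\le1/(2\sqrt T)$. Taking $z=x_{t-1}$ in (4.1) and using $h_t\le f$, we obtain

$$f(x_t)-f(x_{t-1})\le\langle p_t,u_t\rangle+\tfrac14|p_t|^2+\frac2T+\frac{|p_t|+\Gamma}{2\sqrt T}\le\langle p_t,u_t\rangle+\tfrac38|p_t|^2+\frac3T.$$

Sum over $1\le t\le s$ and use (4.4). This gives

$$\tfrac18\sum_{t\le s}D_t+\tfrac12|u_s|^2\le4.$$

The first two assertions follow by induction on $s$.

We also obtain $\sigma(2^j)\le32/a_j\le64T\ell_j^{1-\gamma}$. By the triangle inequality, $\sqrt\sigma$ is subadditive. The binary expansion of $k$ and a geometric sum give the last assertion. ∎

For $1\le t\le T$ define

$$c_t(z)=h_t(z)-f(x_t)-\langle p_t,z-x_t\rangle+\tfrac14|p_t|^2+2\Gamma^2.$$

For $0\le j\le J$ and $s\in\mathbb Z$, consider the window $I(j,s)=\{t:s<t\le s+2^j,\ 1\le t\le T\}$, and put

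$$F_{j,s}=\sum_{t\in I(j,s)}c_t,\qquad N_{j,s}=\sum_{t\in I(j,s)}p_t.$$

Empty sums are zero, and we set $x_s=x_T$ for $s>T$.

LEMMA 4.3. *For $1\le k\le2^j\le T$,*

$$\sum_{t=1}^T\langle p_t,x_t-x_{t-k}\rangle\le CT\ell_j^{1-\gamma}.\tag{4.5}$$

*Furthermore, $|\sum_tp_t|\le C$, and*

$$2^{-j}\sum_sF_{j,s}(x_s)\le CT\ell_j^{1-\gamma},\qquad 2^{-j}\sum_s|N_{j,s}|\le C\ell_j^{-(1+\gamma)/2}.\tag{4.6}$$

*Proof.* Note that $A=\sum_ia_i2^i\le C$. For $d=2^i$ and $l\ge0$,

$$2\langle u_{t-d}-u_t,u_{t-l}\rangle=|u_t-u_{t-l}|^2-|u_{t-d}-u_{t-l}|^2+|u_{t-d}|^2-|u_t|^2.$$

The sum of this over $t\le T$ is at most $\sigma(l)$. If $l\ge d$, it is at most $\sigma(l)-\sigma(l-d)+36d$. Summing over $0\le l<k$ and telescoping, we get at most

$$d\,\big(\max_{l<k}\sigma(l)+36k\big).$$

Multiply by $a_i$ and sum over $i$. Lemma 4.2 and $k\le T\ell_j$ give (4.5).

Next, $h_t\le f$, and

$$\sum_{t=1}^T\big(f(x_{t-k})-f(x_t)\big)=\sum_{t=T-k+1}^T\big(f(x_0)-f(x_t)\big)\le k.$$

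The last two terms of the $c_t$ have total at most $10$. Hence $\sum_tc_t(x_{t-k})\le CT\ell_j^{1-\gamma}$. Averaging over $1\le k\le2^j$ gives the first inequality in (4.6).

Finally, put $V_t=\sum_ia_i(x_t-x_{t-2^i})$ for $t\le T$. Then $p_t=V_{t-1}-V_t$, and $V_t=0$ for $t\le0$. The sequence $V$ is a nonnegative combination of backward shifts of $u$ with total weight $A$. Therefore

$$|V_t|\le3A,\qquad\sum_{t\le T}|V_t-V_{t-2^j}|^2\le A^2\sigma(2^j).$$

In particular $|\sum p_t|\le3A$. By the Cauchy–Schwarz inequality, the windows with $s+2^j\le T$ contribute at most $A\sqrt{T\sigma(2^j)}$ to $\sum_s|N_{j,s}|$. Fewer than $2^j$ other windows are nonempty, and each contributes at most $6A$. This proves (4.6). ∎

LEMMA 4.4. *If $z\in X$ and $|z-x_0|\le T$, then $\sum_tc_t(z)\ge-CT$.*

*Proof.* We extend the region in which the sums $F_{j,s}$ are bounded below, one scale at a time. Put

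$$r_j=4T\ell_j^{1-2\gamma},\qquad w_{j,s}=\max\{-F_{j,s}(z):z\in X,\ |z-x_s|\le r_j\},\qquad W_j=2^{-j}\sum_sw_{j,s}.$$

Since $\nu(1-2\gamma)\ge\frac12+2\gamma$, we have

$$(4\kappa r_j)^\nu\le\ell_j^{1/2+2\gamma}\le1.\tag{4.7}$$

If $|z-x_{t-1}|\le r_0$, then $|z-q_t|\le r_0+3\le2r_0$. By (4.1), (4.7) and Lemma 4.2,

$$W_0\le2r_0T^{-1/2}\sum_t(|p_t|+\Gamma)\le14r_0.$$

For $j<J$, put $\rho=r_{j+1}+3\cdot2^j$. Then $\rho\le(1+\ell_j^\gamma)r_{j+1}\le4r_j$. Let

$$\theta=\frac{r_j}{\rho\,(1+(\kappa\rho)^\nu)}\in(0,1].$$

If $z\in X$ and $|z-x_s|\le\rho$, then $H_{x_s,z}(\theta)$ lies within $r_j$ of $x_s$. The function $F_{j,s}$ is a CN function minus $\langle N_{j,s},\cdot\rangle$. So (2.1) yields

$$-F_{j,s}(z)\le\theta^{-1}\big(w_{j,s}+(1-\theta)F_{j,s}(x_s)\big)+\rho(\kappa\rho)^\nu|N_{j,s}|.\tag{4.8}$$

We have $F_{j+1,s}=F_{j,s}+F_{j,s+2^j}$. A point within $r_{j+1}$ of $x_s$ is within $\rho$ of both $x_s$ and $x_{s+2^j}$, so (4.8) applies to both summands. Sum over $s$ and divide by $2^{j+1}$. As $\theta$ does not depend on $s$, (4.6) and (4.7) give

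$$W_{j+1}\le\theta^{-1}\big(W_j+CT\ell_j^{1-\gamma}\big)+C\rho\,\ell_j^\gamma.$$

Thus the numbers $E_j=(W_j)_+/r_j$ satisfy

$$E_0\le14,\qquad E_{j+1}\le(1+\ell_j^\gamma)^2(E_j+C\ell_j^\gamma).$$

The sum $\sum_j\ell_j^\gamma$ is bounded independently of $T$. Hence $E_J\le C$, that is, $W_J\le CT$.

If $|z-x_0|\le T$, then $|z-x_s|\le4T=r_J$ for every $s$. Therefore

$$\sum_tc_t(z)=2^{-J}\sum_sF_{J,s}(z)\ge-W_J\ge-CT.\qquad∎$$

These lemmas give a constructive theorem of the alternative, which we state in the original units.

THEOREM 4.1. *Assume (A-1) and (A-2), in Case (a) or (b). There is $C_0=C_0(\nu)\ge1$ such that, for every run satisfying (4.3), either*

(I) *the run finds a point with $f(x_t)\le f(x_0)-\Delta$, or*

(II) *the mixture $\bar h=T^{-1}\sum_th_t$ satisfies $\bar h(z)\ge f(x_0)-C_0\Delta$ for all $z\in X$ with $|z-x_0|\le\Lambda$.*

*Proof.* Suppose that (I) fails, and normalize as above, so that $\Lambda=T$. By the definition of $c_t$,

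$$\sum_th_t(z)\ge\sum_tc_t(z)+\sum_tf(x_t)+\Big\langle\sum_tp_t,z-x_0\Big\rangle-\sum_t\langle p_t,x_t-x_0\rangle-10.$$

Lemma 4.4 and Lemma 4.3, with $k=T$, bound the right side below by $Tf(x_0)-CT$. ∎

THEOREM 4.2. *Assume (A-1)–(A-3). A deterministic method finds a point $\hat x\in X$ and a mixture $\bar h$ such that*

$$\bar h(z)\ge f(\hat x)-\varepsilon\quad\text{for all }z\in Z.\tag{4.9}$$

*In particular, $\hat x$ is an $\varepsilon$-solution. The number of calls is at most*

(a) *$CKG^2R^2/\varepsilon^2$ in Case (a), for $\varepsilon\le GR$;*

(b) *$C\sqrt{KLR^2/\varepsilon}+CK\log(2\Delta_0/\varepsilon)$ in Case (b), where $\Delta_0\ge\varepsilon$ is a given bound for $f(x^0)-\min f$.*

*Proof.* Given $\delta>0$, set

$$\Lambda=\frac{R}{400K},\qquad\Delta=\frac{\delta\Lambda}{C_0R},\qquad\eta=\frac{\Lambda^2}{T^2\Delta}.$$

Here $T\ge1$ is the least power of two with $T\ge(C_0GR/\delta)^2$ in Case (a), or with $T^2\ge2C_0LR\Lambda/\delta$ in Case (b). Then (4.3) holds.

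Perform runs, each starting at the point found by the preceding one, until a run does not succeed. We call this sequence of runs a *phase*. Let $\hat x$ be the starting point of its last run, and let $\theta=\Lambda/R$. For $z\in Z$, (A-3) and Theorem 4.1 give

$$f(\hat x)-\theta\delta\le\bar h(H_{\hat x,z}(\theta))\le(1-\theta)f(\hat x)+\theta\bar h(z).$$

So (4.9) holds with $\delta$ in place of $\varepsilon$. Taking $z$ to be a minimizer gives $f(\hat x)\le\min f+\delta$.

In Case (a), put $\Delta_0=GR$, which bounds the initial gap by (A-3). In both cases, choose $I$ with $\Delta_0\le2^I\varepsilon<2\Delta_0$. Perform successive phases with $\delta=2^I\varepsilon,\dots,2\varepsilon,\varepsilon$.

Each phase starts with gap at most $2\delta$, so it contains at most $1+2\delta/\Delta\le CK$ runs. Each run uses at most $2T+1$ calls. Summing over the phases proves both bounds. ∎

If $\Delta_0\le LR^2$ and $K^3\le LR^2/\varepsilon$, the logarithmic term in (b) is dominated by the first term. Theorems 3.1 and 4.2 therefore give the first two rows of the table in Section 1.

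## 5. DUALITY

We return to (P) with constraints. Let $f^*$ be its optimal value, and put $g^+=\max(0,g_1,\dots,g_m)$. The Lagrangian dual with finitely many scenarios is

$$\text{(D)}\qquad\sup_{(\alpha,\lambda,y,\mu)}\ \inf_{z\in Z}\Big[\sum_{i=1}^\alpha\lambda_i\phi(z,y^i)+\sum_{j=1}^m\mu_jg_j(z)\Big],$$

where $y^i\in Y$, $\lambda\ge0$, $\sum\lambda_i=1$ and $\mu\ge0$. If $Z$ contains a solution of (P), the value of (D) is at most $f^*$. Unlike the Mond–Weir dual of [12], this dual does not mention the arcs.

THEOREM 5.1. *Let all $\phi(\cdot,y)$ and $g_j$ be CN with respect to the same arcs satisfying (A-2), and let them all have the regularity and oracle of Case (a), or all of Case (b). Suppose that $f$ is bounded below on $X$, and that $g_j(\bar x)\le-\tau<0$ for some $\bar x\in X$ and all $j$. Let a number*

$$\zeta>2\big(f(\bar x)-\inf\nolimits_Xf\big)/\tau$$

*be given, and assume (A-3) for $f+\zeta g^+$. Then one can find $\hat x\in X$ with*

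$$f(\hat x)\le f^*+\varepsilon,\qquad g^+(\hat x)\le2\varepsilon/\zeta,$$

*and a feasible point of (D) with value at least $f^*-\varepsilon$. The number of calls is bounded as in Theorem 4.2 for $f+\zeta g^+$, with $(1+\zeta)G$ or $(1+\zeta)L$ in place of $G$ or $L$.*

*Proof.* For $x\in X$, put $\theta=g^+(x)/(g^+(x)+\tau)$. The point $H_{x,\bar x}(\theta)$ is feasible, so

$$f^*\le f(x)+\theta\big(f(\bar x)-f(x)\big)\le f(x)+\tfrac\zeta2g^+(x).\tag{5.1}$$

Hence $f+\zeta g^+$ has minimum $f^*$, and its minimizers solve (P).

Put $g_0=0$. The functions $\phi(\cdot,y)+\zeta g_j$, for $y\in Y$ and $0\le j\le m$, are CN with respect to the same arcs. Their maximum is $f+\zeta g^+$. Applying Theorem 4.2 to this family gives

$$f(\hat x)+\zeta g^+(\hat x)\le f^*+\varepsilon.$$

Together with (5.1), this proves both primal estimates.

The resulting mixture has the form $\sum\lambda_i\phi(\cdot,y^i)+\sum\mu_jg_j$, with multipliers feasible for (D). By (4.9), it is at least $f^*-\varepsilon$ on $Z$. ∎

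*Remark 5.1.* In Case (a), let $X$ be compact, let the speed bound hold for all pairs of points, and let (P) be feasible. Then the Slater condition can be dropped for the primal problem, at the cost of a logarithm.

For a level $v$, apply Theorem 4.2 with accuracy $\varepsilon/2$ to $\max(f-v,g_1,\dots,g_m)$. Either the value found is at most $\varepsilon/2$, or $v<f^*$. Bisection on $[f(x^0)-GR,\ f(x^0)+GR]$ therefore gives a point with $f\le f^*+\varepsilon$ and $g^+\le\varepsilon$. For $\varepsilon\le GR$ it uses at most $CK(GR/\varepsilon)^2\log(2GR/\varepsilon)$ calls.
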